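# Learning $C^2$ and Hölder Functions by Triangulation from an Arbitrary Sampling Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the learning of functions on $[0,1]^k$, $k\ge2$, by piecewise linear approximation over a triangulation of $m$ independent samples. The error is the maximum over the convex hull of the samples. Cooper stated polynomial sample bounds for this model under the uniform distribution. They fail near the boundary, and we show that no other density restores them, provided that it is fixed in advance and its support contains the vertices of the cube.

The main result is an integral test. Put $\beta=2$ for $C^2$ functions and $\beta=\alpha$ for Hölder functions of order $\alpha$. Let $\epsilon(t)$ be nonincreasing and eventually at least a fixed negative power of $\ln t$. Then some such density reliably attains the error $\epsilon(m)$ if and only if

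$$\int^\infty \frac{\epsilon(t)^{1/\beta}}{t}\,dt=\infty\quad(k=2),\qquad \int^\infty\frac{\epsilon(t)^{2/\beta}}{t\ln\ln t}\,dt=\infty\quad(k\ge3).$$

Consequently, for fixed confidence and small $\epsilon$,

$$m\ge \exp\big((1/\epsilon)^{q}\big)$$

samples from a suitable density suffice, where $q=1/\beta$ for $k=2$ and $q=2/\beta$ for $k\ge3$. No such density permits a smaller exponent $q$. The test for $k\ge3$ holds on every convex body with a face of dimension at least two.

**AMS Subject Classification:** 68T05, 60D05, 41A25

**Key Words:** function learning, PAC learning, Delaunay triangulation, sampling density, half-space depth

## 1. Introduction

A simple way to learn a function $f$ from its values at random points is to triangulate the points and interpolate linearly on each simplex. The result $\tilde f$ is defined on the convex hull of the samples. Learning is *reliable* if $|f-\tilde f|<\epsilon$ throughout the hull with probability greater than $1-\delta$.

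Cooper [3], building on Omohundro [9], analyzed this method for uniform samples from $[0,1]^k$. His Theorems 1 and 5 state that $O(\epsilon^{-k/\beta}(\ln\frac1\epsilon+\ln\frac1\delta))$ samples suffice, with $\beta$ as in the abstract. The proofs infer that all Delaunay spheres are small once the samples are dense. Near the boundary this inference fails. In fact, for $k\ge2$ the worst-case error on the hull does not tend to zero (Section 2.2).

It is natural to try to repair the theorems by changing the sampling density, for instance by making it very large near the boundary. We determine how much can be gained in this way. Convergence can be restored, but the number of samples is exponential in a power of $1/\epsilon$. The best power takes one value in the plane and another in all higher dimensions.

The closest earlier results concern uniform samples. In a ball, the longest Delaunay edge has length $O((\ln m/m)^{1/(k+1)})$ with high probability; see Kozma et al. [8] for the disc and Arkin et al. [1] in general. In the cube, the boundary layer is known to need separate treatment [5]. For arbitrary distributions, Bárány et al. [2] and Hayakawa et al. [6] relate the random hull to half-space depth, which is also our main tool. We know of no earlier result that determines the attainable error, or edge length, over all densities.

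Our lower bounds allow the triangulation and the values at its vertices to depend on $f$ in any way. They require that the whole hull be triangulated with sample points as vertices, and that the distribution not depend on $\epsilon$ or $m$. They do not apply to a learner that discards boundary simplices or adds vertices.

## 2. Learning $C^2$ and Hölder Functions

Let $K\subset\mathbb R^k$ be a convex body. A *face* of $K$ is its intersection with a supporting hyperplane. Half-spaces and balls $B(x,r)$ are closed.

A probability measure $\mu$ on $K$ is *spanning* if the convex hull of its support is $K$. Without this condition the sample hulls cannot exhaust the domain. We write $\mathcal X_m$ for the set of the first $m$ points of an independent sequence drawn from $\mu$.

Fix $C>0$. Let $\mathcal F_2$ be the class of $C^2$ functions on $K$ whose second partial derivatives are bounded by $2C$ in absolute value. For $0<\alpha\le1$, let $\mathcal F_\alpha$ be the class of functions with $|f(x)-f(y)|\le C|x-y|^\alpha$. Throughout, $\beta\in(0,1]\cup\{2\}$.

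A *piecewise linear approximation* on a finite set $X$ is any function $\tilde f$ that is affine on the simplices of a triangulation of $\operatorname{conv}X$ with vertices in $X$. Its *error* is the maximum of $|f-\tilde f|$ on $\operatorname{conv}X$. A *rate* is a positive nonincreasing function on $[1,\infty)$.

**Theorem 1.** *Let $K$ be the square $[0,1]^2$, or a convex body in $\mathbb R^k$, $k\ge3$, with a face of dimension at least two. For a rate $\epsilon$, put*

$$I=\int^\infty\frac{\epsilon(t)^{1/\beta}}{t}\,dt\quad(k=2),\qquad I=\int^\infty\frac{\epsilon(t)^{2/\beta}}{t\ln\ln t}\,dt\quad(k\ge3).$$

*(i) Suppose that $I=\infty$ and that $\epsilon(t)\ge(\ln t)^{-A}$ for some $A$ and all large $t$. Then there is a density, positive in the interior of $K$, such that with probability tending to $1$ Delaunay interpolation on $\mathcal X_m$ has error less than $\epsilon(m)$ for all $f\in\mathcal F_\beta$.*

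*(ii) Suppose that $I<\infty$. Then there are nonrandom $f_m\in\mathcal F_\beta$ such that, for every spanning density,*

$$\limsup_{m\to\infty}P\big[\text{every piecewise linear approximation of $f_m$ on $\mathcal X_m$ has error}\ge\epsilon(m)\big]=1.$$

*For $\beta=2$ one may take $f_m(x)=C|x|^2$ for all $m$.*

Given a density and a rule for choosing $\tilde f$, let $m(\epsilon,\delta)$ be the least $m_0$, possibly infinite, such that each $f\in\mathcal F_\beta$ is reliably learned from $m$ samples for every $m\ge m_0$.

**Corollary 2.** *Let $K$ be as in Theorem 1 and let $0<\delta<1$. Put $q=1/\beta$ if $k=2$ and $q=2/\beta$ if $k\ge3$. For some spanning density, Delaunay interpolation has $m(\epsilon,\delta)\le\lceil\exp(\epsilon^{-q})\rceil$ for all small $\epsilon$. For every spanning density, every rule and every $q'<q$, there are arbitrarily small $\epsilon$ with $m(\epsilon,\delta)>\exp(\epsilon^{-q'})$.*

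*Proof.* For the first claim, apply (i) with $\epsilon(t)^q=1/\ln t$ for large $t$. For the second, apply (ii) with $\epsilon(t)^q=1/(\ln t\,(\ln\ln t)^2)$ for large $t$. This gives $m(\epsilon(m),\delta)>m$ for infinitely many $m$, while $\ln m>\epsilon(m)^{-q'}$ for all large $m$. □

### 2.1. A Worst-Case Error Bound

Call a finite set $X$ *$w$-fine* if each $x\in\operatorname{conv}X$ lies in the convex hull of $X\cap B(x,w)$. By separation, this says that every half-space containing such an $x$ contains a point of $X\cap B(x,w)$.

For $x\in\operatorname{conv}X$, define

$$\sigma_X(x)^2=\min\sum_i\lambda_i|x_i-x|^2,$$

where the minimum is over convex combinations $x=\sum\lambda_ix_i$ of points of $X$. Let $\sigma(X)=\sup_x\sigma_X(x)$. If $X$ is $w$-fine, then $\sigma(X)\le w$.

The next lemma is a form of the known optimality of the Delaunay triangulation [9], [10].

**Lemma 3.** *If $\operatorname{conv}X$ has interior points, Delaunay interpolation of any $f\in\mathcal F_\beta$ has error at most $kC\sigma(X)^\beta$.*

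*Proof.* Let $x$ lie in a Delaunay simplex with circumcenter $o$ and circumradius $R$. No point of $X$ is inside the circumsphere. Hence every convex combination representing $x$ satisfies

$$\sum\lambda_i|x_i-x|^2=\sum\lambda_i|x_i-o|^2-|x-o|^2\ge R^2-|x-o|^2.$$

Equality holds for the barycentric coordinates in the simplex, so these attain $\sigma_X(x)^2$. With these weights, $\tilde f(x)-f(x)=\sum\lambda_i(f(x_i)-f(x))$.

For $\beta=2$, the linear Taylor terms cancel and each remainder is at most $kC|x_i-x|^2$ in absolute value. For $\beta\le1$, Jensen's inequality gives the bound $C\sigma_X(x)^\beta$. □

### 2.2. Worst-Case Functions

**Lemma 4.** *Let $c_k=1/(8k(k+1)^2)$. For each $w>0$ there is $f\in\mathcal F_\beta$ such that, whenever $X$ is not $w$-fine, every piecewise linear approximation of $f$ on $X$ has error at least $c_kCw^\beta$. For $\beta=2$ one may take $f(x)=C|x|^2$.*

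*Proof.* Some simplex has diameter greater than $w$, since otherwise $X$ would be $w$-fine. Thus $\tilde f$ is affine on a segment of length $w$. On a segment of length $\ell$, a quadratic with second derivative $2a$ differs somewhere from any given affine function by at least $a\ell^2/8$, as its second difference shows. This settles $\beta=2$.

For $\beta\le1$, take

$$f(x)=a\operatorname{dist}(x,w\mathbb Z^k)^2,\qquad a=Cw^{\beta-2}/k.$$

Then $|f(x)-f(y)|\le akw^2\min\{|x-y|/w,1\}\le C|x-y|^\beta$. The interior of our segment crosses at most $k$ of the hyperplanes $x_i\in w(\mathbb Z+\frac12)$. So $f$ is a quadratic with second derivative $2a$ on a subsegment of length $w/(k+1)$, and the bound follows. □

Lemma 4 explains the failure of the uniform distribution on the cube. The two samples with the smallest last coordinates lie in a half-space that contains their midpoint and no other sample. Their first coordinates are independent and uniform. Hence, for $w<1/2$ and every $m\ge2$, the set $\mathcal X_m$ fails to be $w$-fine with probability at least $(1-2w)^2$.

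### 2.3. Reduction to the Geometry of the Samples

Part (i) of Theorem 1 follows from Lemma 3 and Theorems 5 and 6 below, with $w$ a sufficiently small constant multiple of $\epsilon^{1/\beta}$. Part (ii) follows from Lemma 4 and Theorems 9 and 10, with $w=(\epsilon/(c_kC))^{1/\beta}$.

The same theorems govern the length $L$ of the longest Delaunay edge. Indeed, $X$ is $L$-fine, and the proof of Lemma 3, applied at the midpoint of that edge, gives $L\le2\sigma(X)$.

We will use one elementary fact twice. If $t_j=b\,(j!)^\gamma$ with $b,\gamma>0$, then $\int_{t_j}^{t_{j+1}}dt/(t\ln\ln t)\to\gamma$. Hence, for any rate $w$,

$$\int^\infty\frac{w(t)^2}{t\ln\ln t}\,dt<\infty\iff\sum_j w(t_j)^2<\infty.\tag{1}$$

## 3. Sufficient Samples for Reliable Learning

In this section $w$ is a rate with $w(t)\ge(\ln t)^{-A}$ for all large $t$. We may assume $A\ge1$.

### 3.1. An Arbitrary Convex Body

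We place rapidly decreasing masses on an increasing sequence of strictly convex bodies. A layered measure, supported on concentric circles, is used for a different purpose in [2].

**Theorem 5.** *Let $K\subset\mathbb R^k$ be any convex body, and suppose $\int^\infty w(t)^2\,dt/(t\ln\ln t)=\infty$. There is a bounded density, positive in the interior of $K$, such that almost surely $\sigma(\mathcal X_m)\le w(m)$ for all large $m$.*

*Proof.* Fix an integer $g\ge k(3A+2)+1$. For $j\ge1$ set

$$t_j=(j!)^{2g},\qquad a_j=\min\{\tfrac12w(t_{j+1})^2,\ 1/j\},\qquad\rho_j=j^{-3A-2}.$$

By (1), $\sum w(t_{j+1})^2=\infty$. Cauchy's condensation test then gives $\sum a_j=\infty$. Since $\ln t_{j+1}=O(j\ln j)$, we also have $a_j\ge j^{-3A}$ for large $j$.

In the interior of $K$ define

$$\Phi(x)=|x|^2-\ln\operatorname{dist}(x,\partial K).$$

The distance to the boundary is concave on $K$, so $\Phi(x)-|x|^2$ is convex. Choose $s_0>\min\Phi$, and put $s_j=s_0+a_1+\dots+a_j$ and $K_j=\{\Phi\le s_j\}$. These convex bodies increase to the interior of $K$.

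On $K_j$ the distance to $\partial K$ is at least $e^{-s_j}\ge e^{-s_0-1}/j$. Moving a point of $K_{j-1}$ by at most $2\rho_j$ therefore increases $\Phi$ by $O(j\rho_j)=o(a_j)$. Thus, for large $j$,

$$B(x,2\rho_j)\subset K_j\qquad(x\in K_{j-1}).\tag{2}$$

Let $\mu$ be the mixture of the uniform distributions on $K_1,K_2,\dots$ with weights $p_j$ proportional to $j^g/t_j$. Its density is bounded, and positive in the interior of $K$.

Since $p_{j+1}\le p_j/2$, the probability that one of the first $t_{j+1}$ samples lies outside $K_{j+1}$ is at most $2t_{j+1}p_{j+2}=O(j^{-g})$. Next, tessellate space by cubes of diameter $\rho_j$. There are $O(\rho_j^{-k})$ cubes contained in $K_j$, and each has mass at least a constant times $p_j\rho_j^k$. By the choice of $g$, each is missed by the first $t_j$ samples with probability at most $e^{-c'j}$, for some $c'>0$.

By the Borel–Cantelli lemma, almost surely the following holds for all large $j$ and all $t_j\le m\le t_{j+1}$: the set $\mathcal X_m$ lies in $K_{j+1}$ and meets every small cube contained in $K_j$. Fix such $j$ and $m$, and let $x\in\operatorname{conv}\mathcal X_m$.

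Suppose $x\in K_{j-1}$. Let $H$ be a half-space containing $x$, with inward unit normal $v$. The small cube containing $x+\rho_jv$ lies in $H\cap B(x,2\rho_j)$, and by (2) it contains a sample. So $x$ is in the convex hull of the samples in $B(x,2\rho_j)$, and

$$\sigma_{\mathcal X_m}(x)^2\le4\rho_j^2\le a_j\le w(m)^2.$$

Suppose instead that $x\notin K_{j-1}$. By convexity of $\Phi-|\cdot|^2$, any convex combination $x=\sum\lambda_ix_i$ of samples satisfies

$$\sum\lambda_i|x_i-x|^2\le\sum\lambda_i\Phi(x_i)-\Phi(x)\le s_{j+1}-s_{j-1}\le w(m)^2.\qquad\square$$

### 3.2. The Square

In the plane one can do better. We arrange for new extreme samples to arrive at a single front, which sweeps repeatedly along each side of the square.

**Theorem 6.** *Suppose $\int^\infty w(t)\,dt/t=\infty$. There is a density on $[0,1]^2$, everywhere at least $1/2$, such that $\mathcal X_m$ is $6w(m)$-fine with probability tending to $1$.*

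*Proof.* Define

$$W(s)=\ln\Big(1+\int_0^sw(e^{2r})\,dr\Big),\qquad s\ge0.$$

This function is increasing, concave, unbounded and locally bi-Lipschitz. Its right derivative satisfies $W'(s)\le w(1)$ and $W'(s)=o(w(e^{2s}))$. Let $U=W(E)$, where $E$ is exponential with mean $1$. Then $U$ has a density.

For each $m$, choose $0<h_m\le\min\{\frac14,m^{-2}\}$ with $P[\operatorname{dist}(U,\mathbb Z)<h_m]\le m^{-2}$. Then choose $1\le\Lambda_0\le\Lambda_1\le\cdots$ such that

$$e^{-\Lambda_i}\le h_m\quad\text{and}\quad2e^{-\Lambda_iw(m)}\le w(m)\qquad\text{whenever }W(\tfrac12\ln m)\le i+2.\tag{3}$$

This is possible because each $i$ is subject to finitely many conditions. Writing $\{u\}$ for the fractional part, put

$$\psi(u)=\exp\big(-\Lambda_{\lfloor u\rfloor}(2-\{u\})\big).$$

Let $\nu$ be the law of $(\{U\},\Theta\psi(U))$, where $\Theta$ is uniform on $[1,2]$ and independent of $U$. It has a density, and its points have height at most $2/e<3/4$.

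Let $\mu$ give weight $1/2$ to the uniform distribution, and weight $1/8$ to each of the four images of $\nu$ under the rotations of the square. A sample drawn from $\nu$ itself is a *bottom sample*, and its value of $U$ is its *parameter*.

Write $w=w(m)$. We claim that the following hold with probability tending to $1$.

(a) Every point of the square is within $w$ of a sample.

(b) Every sample that is not a bottom sample has height at least $h_m$.

(c) The largest parameter $U^*$ of a bottom sample is at least $W(\frac12\ln m)$, and every closed interval of length $w$ in $(0,U^*]$ contains such a parameter.

Statement (a) follows from a union bound over a grid, because $w\ge(\ln m)^{-A}$. Statement (b) fails with probability at most $1/m$, by the choice of $h_m$.

For (c), condition on the number $n$ of bottom samples; we may assume $n\ge m/16$. Order their values of $E$. The successive spacings, starting from $0$, are exponential with means $1/n,\dots,1/2,1$. The largest spacing $G$ therefore has $\mathbb E\,G^2\le\sum2/i^2<4$. A spacing that starts at or beyond $\frac12\ln m$ is mapped by $W$ to an interval of length at most $G\,W'(\frac12\ln m)=G\cdot o(w)$.

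To handle the other spacings, cover $[0,\frac12\ln m+1]$ by consecutive intervals of length $m^{-1/4}$. Each has probability at least $e^{-2}m^{-3/4}$, so all are hit with probability tending to $1$. In that case $U^*\ge W(\frac12\ln m)$, and each spacing that starts before $\frac12\ln m$ is mapped to an interval of length at most $2w(1)m^{-1/4}=o(w)$. This proves (c).

Assume (a)–(c), the rotated versions of (b) and (c), and $U^*\ge1$. Almost surely all samples lie in the open square. We show that every edge of the hull has length less than $5w$.

By symmetry, consider an edge whose outward normal is within $\pi/4$ of the downward direction. Let its endpoints be $(x_1,y_1)$ and $(x_2,y_2)$, with $x_1<x_2$. It suffices to rule out $x_2-x_1>3w$, so suppose that this inequality holds.

Let $u^*$ be the largest number at most $U^*$ with fractional part $x_2$, and put $i=\lfloor u^*\rfloor$. Since $i>U^*-2$, condition (3) applies. We have

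$$y_2\ge\psi(u^*).$$

If $(x_2,y_2)$ is a bottom sample, this holds because its parameter has the same fractional part as $u^*$ and is no larger. Otherwise it follows from $y_2\ge h_m\ge e^{-\Lambda_i}$.

By (c), some bottom sample has parameter $u\in[u^*-2w,u^*-w]$. Since $x_2>3w$, we have $\lfloor u\rfloor=i$, and the abscissa $x$ of this sample lies in $(x_1+w,x_2)$. Its height is at most

$$2\psi(u)\le2e^{-\Lambda_iw}\psi(u^*)\le wy_2.$$

The height of the edge at $x$ is at least $y_2(x-x_1)/(x_2-x_1)>wy_2$. The sample thus lies outside the hull, a contradiction.

Finally, let $z$ be a point of the hull, and let $H$ be a half-plane containing $z$, with inward unit normal $v$. If $z+wv$ is in the hull, (a) gives a sample in $H\cap B(z,2w)$. Otherwise the segment from $z$ to $z+wv$ meets an edge of the hull at a point of $H$. One endpoint of that edge then lies in $H\cap B(z,6w)$. □

## 4. Necessary Samples for Reliable Learning near an Edge

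From now on $\mu$ is any spanning probability measure on a convex body $K$; it need not have a density. The rate $w$ is arbitrary. Both lower bounds are proved by contradicting the following hypothesis, for fixed $\eta>0$ and $m_0\ge1$:

$$P[\mathcal X_m\text{ is }w(m)\text{-fine}]\ge\eta\qquad\text{for all }m\ge m_0.\tag{4}$$

Let $D_t$ be the set of points $x$ such that every half-space containing $x$ has mass at least $1/t$. These half-space depth regions lie in $K$ and increase with $t$. We show that (4) limits how fast they can grow.

**Lemma 7.** *Assume (4), put $c=\eta^2/(6(k+1))$, and let $m_0\le t\le t'$.*

*(a) If $x\in D_t$ and $H$ is a half-space containing $x$, then $\mu(H\cap B(x,w(t)))\ge c/t$.*

*(b) If $H$ is a half-space with $\mu(H)<1/t$, every segment in $H\cap D_{t'}$ has length at most $3w(t)\,t'/(ct)$.*

*Proof.* We first show that, for $x\in D_t$,

$$P[x\notin\operatorname{conv}\mathcal X_m]\le\frac{(k+1)t}{m+1}.\tag{5}$$

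Sharper estimates appear in [6]. This one follows from the exchangeability argument of [4].

Among $m+1$ samples, call an index essential if deleting that sample increases the distance from $x$ to the hull. By Carathéodory's theorem at most $k+1$ indices are essential. So the last index is essential with probability at most $(k+1)/(m+1)$.

Suppose $x\notin\operatorname{conv}\mathcal X_m$, and let $y$ be the nearest point of that hull. The last index is essential whenever the last sample falls in $\{z:(z-x)\cdot(x-y)\ge0\}$. This half-space has mass at least $1/t$, and (5) follows.

Take $m=\lceil2(k+1)t/\eta\rceil$, so that $t\le m\le3(k+1)t/\eta$. By (4) and (5), with probability at least $\eta/2$ the set $\mathcal X_m$ is $w(t)$-fine and its hull contains $x$. Some sample then lies in $H\cap B(x,w(t))$. A union bound shows that this set has mass at least $\eta/(2m)\ge c/t$, proving (a).

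A segment of length $\ell$ contains at least $\ell/(3w(t))$ points spaced $3w(t)$ apart. The balls of radius $w(t)$ about them are disjoint. By (a), applied at $t'$, each meets $H$ in mass at least $c/t'$. Their total mass in $H$ is less than $1/t$, which gives (b). □

**Lemma 8.** *Let $F$ be a face of $K$ with $\mu(F)=0$, and let $1\le d\le\dim F$. There is $\varrho>0$ with the following property. For every $T\ge1$ there is a $d$-dimensional ball $\Sigma\subset K$ of radius at least $\varrho$ whose affine span $\Pi$ misses $D_T$, while $\Sigma\subset D_t$ for all large $t$.*

*Proof.* Choose a $d$-dimensional ball $\Sigma_0\subset F$, of radius $2\varrho$, and an interior point $o$ of $K$. Put $\Sigma=(1-\kappa)\Sigma_0+\kappa o$, where $0<\kappa\le\frac12$.

The span $\Pi$ lies in a hyperplane parallel to the supporting hyperplane that defines $F$. The cap of $K$ cut off by this hyperplane decreases to $F$ as $\kappa\to0$. For small $\kappa$ its mass is less than $1/T$, so $\Pi$ misses $D_T$.

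The ball $\Sigma$ is a compact subset of the interior of $K$. As $\mu$ is spanning, the convex hull of some finite subset $S$ of its support contains the $\rho$-neighborhood of $\Sigma$, for some $\rho>0$. Every half-space meeting $\Sigma$ contains $B(s,\rho)$ for some $s\in S$. These finitely many balls have positive mass, so $\Sigma\subset D_t$ for large $t$. □

**Theorem 9.** *Suppose that $\mu$ is spanning and vanishes on a face of $K$ of dimension at least one. If $\int^\infty w(t)\,dt/t<\infty$, then*

$$\liminf_{m\to\infty}P[\mathcal X_m\text{ is }w(m)\text{-fine}]=0.$$

*Proof.* Assume (4), and take $\varrho$ from Lemma 8 with $d=1$. Since $\sum w(2^j)<\infty$, we can choose $N$ with $2^N\ge m_0$ and

$$\frac6c\sum_{j\ge N}w(2^j)<\varrho.$$

Take the segment $\Sigma$ and line $\Pi$ for $T=2^N$. Let $z$ be the center of $\Sigma$, and put $r_j=\operatorname{dist}(z,\Pi\setminus D_{2^j})$. Then $r_N=0$, and $r_j\ge\varrho$ for large $j$.

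Let $j\ge N$, and let $y\in\Pi\setminus D_{2^j}$ satisfy $|y-z|<r_{j+1}$. Some half-space of mass less than $2^{-j}$ contains $y$, and hence contains a ray of $\Pi$ starting at $y$. The points of this ray at distance less than $r_{j+1}-|y-z|$ from $y$ belong to $D_{2^{j+1}}$. By Lemma 7(b),

$$r_{j+1}-|y-z|\le6w(2^j)/c.$$

This inequality is trivial for the other points $y\in\Pi\setminus D_{2^j}$. Therefore $r_{j+1}-r_j\le6w(2^j)/c$. Summing gives $r_j<\varrho$ for all $j\ge N$, a contradiction. □

By Lemma 4, a spanning distribution on the cube can give a polynomial sample bound only if *every edge of the cube has positive probability*.

Singular distributions with polynomial bounds do exist. Sample uniformly from $[-1,2]^k$ and replace each sample by its nearest point in $[0,1]^k$. Suppose the original samples meet every cell of a grid of side $s\le\frac12$ on $[-1,2]^k$. For $x\in[0,1]^k$, each of the $2^k$ axis-parallel cubes of side $2s$ with a corner at $x$ contains an original sample, and hence its replacement. Every half-space containing $x$ contains one of these cubes, so the new set is $2s\sqrt k$-fine. Lemma 3 and the union bound of [3] then give

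$$m=O\Big(\big(\tfrac1\epsilon\big)^{k/\beta}\big(\ln\tfrac1\epsilon+\ln\tfrac1\delta\big)\Big).$$

## 5. Necessary Samples for Reliable Learning near a Two-Dimensional Face

Two further effects slow the growth of $D_t$ within a plane. First, moving a distance $w$ along a tangent to a disc increases the squared distance from its center by only $w^2$. This is the mechanism of the game for motion by curvature studied by Kohn and Serfaty [7]. Second, each place where $D_t$ advances quickly gives an independent chance that the sample is not fine. There can be only a few such places, and averaging over the center of the disc makes them harmless. This accounts for the factor $\ln\ln t$.

**Theorem 10.** *Suppose that $\mu$ is spanning and vanishes on a face of $K$ of dimension at least two. If $\int^\infty w(t)^2\,dt/(t\ln\ln t)<\infty$, then*

$$\liminf_{m\to\infty}P[\mathcal X_m\text{ is }w(m)\text{-fine}]=0.$$

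*Proof.* Rescale $K$ and $w$ so that $K$ has diameter $1$, and assume (4). For large $j$ put

$$t_j=(j!)^{1/16},\qquad w_j=w(t_j/2).$$

By (1), $\sum w_j^2<\infty$. Since $w_j$ is nonincreasing, $jw_j^2\to0$. Let $N$ be so large that, for all $j\ge N$,

$$t_j\ge\max\{8,2m_0\},\qquad w_j\le\tfrac1{11},\qquad(j+1)w_j^2\le1.\tag{6}$$

Take the disc $\Sigma$ and plane $\Pi$ from Lemma 8, with $d=2$ and $T=t_N$. Define

$$r_j(z)=\operatorname{dist}(z,\Pi\setminus D_{t_j}),\qquad V_j=\int_\Sigma r_j(z)^2\,dz.$$

Then $r_j\le1$ on $\Sigma$ and $V_N=0$. For large $j$, the function $r_j$ is at least the distance to the boundary circle of $\Sigma$, so $V_j\ge\pi\varrho^4/6$. We will prove that

$$V_{j+1}-V_j\le A_0w_j^2\qquad(j\ge N),\tag{7}$$

where $A_0$ depends only on $k$ and $\eta$. Summing (7) gives $\pi\varrho^4/6\le A_0\sum_{j\ge N}w_j^2$. This is false for large $N$, because $\varrho$ does not depend on $N$.

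Fix $j\ge N$, and abbreviate

$$t=t_j,\quad t'=t_{j+1},\quad R=t'/t=(j+1)^{1/16},\quad w=w_j,\quad r=r_j,\quad r'=r_{j+1}.$$

Call $z\in\Sigma$ *fast* if $r'(z)^2-r(z)^2>17w^2$. The points that are not fast contribute at most $17w^2$ to $V_{j+1}-V_j$.

*The increment at a fast point.* Let $z$ be fast. Choose a point of $\Pi\setminus D_t$ at squared distance at most $r(z)^2+w^2$ from $z$, and a half-space $H_z$ of mass less than $1/t$ containing it. Let $y_z$ be the point of $H_z\cap\Pi$ nearest to $z$. Then

$$|z-y_z|^2\le r(z)^2+w^2.\tag{8}$$

The set $H_z\cap\Pi$ contains a half-plane $G_z$ whose boundary line passes through $y_z$ and is perpendicular to $z-y_z$. If $y_z=z$, the perpendicularity condition is vacuous. Note that $G_z$ misses $D_t$.

Put $\ell=(r'(z)^2-|z-y_z|^2)^{1/2}$. By (8), $\ell>4w$. By Pythagoras' theorem, the points of the boundary line at distance less than $\ell$ from $y_z$ lie in $H_z\cap D_{t'}$. Lemma 7(b) gives $2\ell\le3Rw/c$, and so

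$$r'(z)^2-r(z)^2\le\ell^2+w^2\le4R^2w^2/c^2.\tag{9}$$

*A local failure of fineness.* Let $v$ be a unit vector along that boundary line, and put

$$S_\pm=H_z\cap B(y_z\pm4wv,\,w),\qquad S_0=H_z\cap B(y_z,2w).$$

These three sets are disjoint and lie in $B(y_z,5w)$. Lemma 7(a) gives $\mu(S_\pm)\ge c/t'$, while $\mu(S_0)<1/t$.

A finite set that meets both $S_+$ and $S_-$ but misses $S_0$ is not $w$-fine. Indeed, the midpoint $x$ of a point in $S_+$ and a point in $S_-$ lies in $H_z\cap B(y_z,w)$, and $H_z\cap B(x,w)\subset S_0$.

Consider a Poisson process with intensity $t\mu$. It meets $S_+$ and $S_-$ and misses $S_0$ with probability at least

$$e^{-1}(1-e^{-c/R})^2\ge\frac{c^2}{11R^2}.$$

On the other hand, the process consists of a Poisson number of independent samples. By Chebyshev's inequality this number is at least $t/2$ with probability at least $1/2$. By (4), the process is therefore $w$-fine with probability at least $\eta/2$.

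Choose a maximal family of fast points $z_1,\dots,z_M$ for which the points $y_{z_i}$ are pairwise more than $10w$ apart. The corresponding failure events depend on disjoint balls, so they are independent. Hence $\eta/2\le\exp(-Mc^2/(11R^2))$, that is,

$$M\le11c^{-2}\ln(2/\eta)\,R^2.\tag{10}$$

*The area of the fast set.* Let $z$ be fast. By maximality and (8), some $i$ satisfies

$$|z-y_{z_i}|\le r(z)+11w\le2.$$

Use Cartesian coordinates in $\Pi$ with origin $y_{z_i}$, in which $G_{z_i}$ is the half-plane where the first coordinate is nonpositive. Write $z=(a,b)$ and $a_+=\max\{a,0\}$. Since $G_{z_i}$ misses $D_t$, we have $r(z)\le a_+$. Therefore $a^2+b^2\le(a_++11w)^2$, and

$$b^2\le22wa_++121w^2\le55w.$$

The fast points are thus covered by $M$ strips of width $16\sqrt w$. As $\Sigma$ has diameter at most $1$, they have total area at most $16M\sqrt w$.

Combining this with (9) and (10), we obtain

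$$V_{j+1}-V_j\le17w^2+704\,c^{-4}\ln(2/\eta)\cdot R^4\sqrt w\cdot w^2.$$

By (6), $R^4\sqrt w=((j+1)w_j^2)^{1/4}\le1$. This proves (7) and the theorem. □

The proof of Theorem 1 is now complete. For example, consider $C^2$ functions on $[0,1]^k$ with $k\ge3$. A suitable density reliably attains the error

$$\epsilon(m)=\frac1{\ln m},$$

but for every $\theta>0$, no spanning density reliably attains

$$\epsilon(m)=\frac1{\ln m\,(\ln\ln m)^{\theta}}$$

for all large $m$, even on the single function $C|x|^2$ and with the best triangulation.
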